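# A SHORT PROOF OF CONVERGENCE FOR EXTRAPOLATED PROJECTIONS WITH BOUNDED LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Owens and Jones that, for finitely many consistent bounded linear constraints in a real Hilbert space, their extrapolated projection algorithm converges weakly to the solution of minimum norm. The proof needs only orthogonal decomposition and the expansion of one square. It uses no weak compactness, and it shows that the constraint residuals tend to zero in norm even when the constraint operators are not compact. For two constraints, a few further lines give convergence of the iterates in norm.

## 1. Introduction

Many linear control problems with quadratic cost can be written as

$$\min\{\,\|x\|^2 : L_i x=b_i,\ 1\le i\le m\,\},\qquad m\ge 2, \tag{1}$$

where each $L_i$ is a bounded linear map from a real Hilbert space $H$ into a real Hilbert space $H_i$. Building on their work on feasible solutions (Owens and Jones, 1976), Owens and Jones (1977) proposed an extrapolated projection algorithm for (1) and proved that it converges weakly when the constraints are consistent. Their proof derives two summability estimates and extracts a weakly convergent subsequence. It then shows that the limit is feasible, identifies it, and returns to the full sequence.

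Extrapolation of this kind was later studied for affine-convex feasibility problems (Bauschke, Combettes and Kruk, 2006). The standard modern route to such results is Fejér monotonicity (Bauschke and Borwein, 1996; for affine solution sets see Bauschke, Dao and Moursi, 2015). That route shortens the estimates, but it still requires the existence, feasibility and uniqueness of weak cluster points.

The proof below needs none of these three steps. The error is measured from the solution of (1) at the outset, the residuals are shown to vanish in norm, and weak convergence is deduced from this by taking an orthogonal complement. The descent inequality and the treatment of the cyclic order are of the usual Fejér type. The final step adapts the density argument familiar from the mean ergodic theorem and from the proof of the theorem of Halperin (1962) by Kakutani's lemma (Netyanun and Solmon, 2006). There it is applied to starting vectors and relies on the steps being linear contractions. Extrapolated steps need not be contractions (section 4), so here it is applied to test vectors. No result from these papers is assumed.

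## 2. Problem Formulation

Write

$$D_i=\{x\in H: L_ix=b_i\},\qquad N_i=\ker L_i,\qquad N=N_1\cap\dots\cap N_m. \tag{2}$$

Let $Q_i$ be the orthogonal projection onto $N_i^\perp$, and let $P=I-Q_1$ be the orthogonal projection onto $N_1$. Every minimization in the paper is solved by the following form of the projection theorem.

**Lemma**

*Let $S$ be a closed subspace of $H$ and $Q$ the orthogonal projection onto $S^\perp$. The unique point of $a+S$ nearest to $x$ is $x-Q(x-a)$. In particular, the unique point of least norm in $a+S$ is $Qa$.*

**Proof**

As $w$ ranges over $a+S$, the vector $x-w$ ranges over $Q(x-a)+S$. By Pythagoras' theorem, its norm is least exactly when $x-w=Q(x-a)$. Q.E.D.

The algorithm visits $D_2,\dots,D_m$ in cyclic order, using at step $j\ge1$ the variety

$$K_j=D_{i(j)},\qquad i(j)=2+\big((j-1)\bmod(m-1)\big). \tag{3}$$

It starts from the point $r_1^{(1)}$ of least norm in $D_1$. Given $r_j^{(1)}$, let $r_j^{(2)}$ be the point of $K_j$ nearest to $r_j^{(1)}$, and let $s_j$ be the point of $D_1$ nearest to $r_j^{(2)}$. The step is completed by choosing $\lambda_j^*$ and $\lambda_j$ and updating as follows:

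$$\begin{gathered}
\lambda_j^*\,\|s_j-r_j^{(1)}\|^2=\|r_j^{(2)}-r_j^{(1)}\|^2,\qquad 1\le\lambda_j\le\lambda_j^*,\\
r_{j+1}^{(1)}=r_j^{(1)}+\lambda_j\,(s_j-r_j^{(1)}).
\end{gathered} \tag{4}$$

The following is the theorem of Owens and Jones (1977), with their compactness hypothesis removed from (c).

**Theorem**

*Let $D_1\cap\dots\cap D_m$ be nonempty. Then (1) has a unique solution $r_\infty$, and the following hold for every choice of factors allowed by (4).*

*(a) The algorithm is well defined, with $r_j^{(1)}\in D_1$ and $r_j^{(2)}\in K_j$ for all $j\ge1$.*

*(b) Each $r_j^{(1)}$ is the unique solution of*

$$\min\{\,\|x\|^2 : x\in D_1,\ L_ix=L_ir_j^{(1)},\ 2\le i\le m\,\}. \tag{5}$$

*(c) For $1\le i\le m$, $L_ir_j^{(1)}\to b_i$ in norm.*

*(d) Both $\{r_j^{(1)}\}$ and $\{r_j^{(2)}\}$ converge weakly to $r_\infty$. They converge in norm if $H$ is finite-dimensional.*

**Proof**

The feasible set is a translate of $N$. By the lemma, (1) has a unique solution $r_\infty$, and $r_\infty\in N^\perp$. Note that $D_i=r_\infty+N_i$, and put

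$$e_j=r_j^{(1)}-r_\infty,\qquad d_j=Q_{i(j)}e_j\in N^\perp .$$

(a) Since $P$ is self-adjoint and fixes each point of $N$, it maps $N^\perp$ into $N_1\cap N^\perp$. Hence $e_1=-Pr_\infty\in N_1\cap N^\perp$. Suppose that $e_j\in N_1\cap N^\perp$. The lemma and $Pe_j=e_j$ give

$$r_j^{(2)}=r_j^{(1)}-d_j,\qquad s_j=r_j^{(1)}-Pd_j,\qquad \langle e_j,Pd_j\rangle=\langle e_j,d_j\rangle=\|d_j\|^2. \tag{6}$$

Thus $Pd_j=0$ forces $d_j=0$. As $\|Pd_j\|\le\|d_j\|$, the equation $\lambda_j^*\|Pd_j\|^2=\|d_j\|^2$ has a solution $\lambda_j^*\ge1$ in every case. Then $e_{j+1}=e_j-\lambda_jPd_j\in N_1\cap N^\perp$, and (a) follows by induction.

(b) The feasible set of (5) is $r_j^{(1)}+N$, and $r_j^{(1)}=r_\infty+e_j\in N^\perp$. The lemma gives (b).

(c) The bound $\lambda_j\le\lambda_j^*$ gives

$$\|e_{j+1}-e_j\|^2=\lambda_j^2\|Pd_j\|^2\le\lambda_j\|d_j\|^2, \tag{7}$$

and therefore, by (6),

$$\|e_{j+1}\|^2=\|e_j\|^2-2\lambda_j\|d_j\|^2+\lambda_j^2\|Pd_j\|^2\le\|e_j\|^2-\lambda_j\|d_j\|^2. \tag{8}$$

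So $\|e_j\|$ is nonincreasing and $\sum_j\lambda_j\|d_j\|^2<\infty$. It follows that $e_{j+1}-e_j\to0$ by (7), and that $d_j\to0$ because $\lambda_j\ge1$. Fix $i\ge2$, and for each $j$ take $k$ with $j\le k\le j+m-2$ and $i(k)=i$. Then

$$\|Q_ie_j\|\le\|d_k\|+\|e_j-e_k\|\to0\qquad(j\to\infty). \tag{9}$$

Also $Q_1e_j=0$. Hence $L_ir_j^{(1)}-b_i=L_iQ_ie_j\to0$ for every $i$.

(d) Consider the subspace

$$V=\{v\in H:\langle e_j,v\rangle\to0\},$$

which is closed because $\{e_j\}$ is bounded. It contains $N$ because $e_j\in N^\perp$, and it contains each $N_i^\perp$ because $Q_ie_j\to0$. Therefore

$$V^\perp\subset N^\perp\cap N_1\cap\dots\cap N_m=\{0\}.$$

Thus $V=H$, which says that $r_j^{(1)}\to r_\infty$ weakly. The same holds for $r_j^{(2)}=r_j^{(1)}-d_j$. In finite dimensions, weak convergence implies convergence in norm.

Q.E.D.

The two bounds on the extrapolation factor have separate roles. The upper bound gives (7), and with it the decrease of the error. The lower bound turns that decrease into $d_j\to0$. The factors need not be bounded uniformly in $j$. The cyclic order enters only in (9), so the proof also covers any order in which each of $D_2,\dots,D_m$ occurs in every block of some fixed number of consecutive steps.

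In comparison with the original proof, (6)–(8) replace its relations (9)–(16), including the two long inner product computations (12) and (15). The invariance of $N_1\cap N^\perp$ replaces its relations (17)–(19). The subspace $V$ replaces the extraction and shifting of subsequences, the feasibility test using adjoints, and the identification of the limit. Compactness of $L_i$ is unnecessary because (d) is now deduced from the residual estimate, whereas the original deduces (c) from (d).

## 3. Illustrative Applications

All the applications of Owens and Jones (1977) have $m=2$. In that case the same formulas give more. Nothing in this section is needed for the theorem.

### 3.1 Convergence in Norm for Two Constraints

**Corollary**

*If $m=2$ and $D_1\cap D_2$ is nonempty, then $\{r_j^{(1)}\}$ and $\{r_j^{(2)}\}$ converge in norm to $r_\infty$ for every choice of factors allowed by (4).*

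**Proof**

Here $d_j=Q_2e_j\to0$, so it suffices to show that $\rho=\lim\|e_j\|$ is zero. If some $d_k=0$, then $e_k\in N\cap N^\perp$ and $\rho=0$. Otherwise, infinitely many $k$ satisfy $\|d_k\|\le\|d_j\|$ for all $j\le k$. Since $\langle Pd_j,e_k\rangle=\langle d_j,e_k\rangle=\langle d_j,d_k\rangle$, any such $k$ and any $n<k$ give

$$\|e_k\|^2=\langle e_n,e_k\rangle-\sum_{j=n}^{k-1}\lambda_j\langle d_j,d_k\rangle\le\langle e_n,e_k\rangle+\sum_{j\ge n}\lambda_j\|d_j\|^2. \tag{10}$$

Letting $k\to\infty$ through these indices and using (d) yields $\rho^2\le\sum_{j\ge n}\lambda_j\|d_j\|^2$. The right-hand side tends to zero as $n\to\infty$. Q.E.D.

The choice of an index of smallest residual is borrowed from the analysis of Landweber iteration (Hanke, Neubauer and Scherzer, 1995). The two extreme choices of factor are well known. Taking $\lambda_j=1$ gives the alternating projections of von Neumann (1950). Taking $\lambda_j=\lambda_j^*$ gives the two-subspace acceleration of Gearhart and Koshy (1989), for which see also Bauschke, Deutsch, Hundal and Park (2003) and Thao (2025).

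### 3.2 Optimal Control with Pointwise Linear Constraints

Consider minimizing $\int_0^T(|y|^2+|u|^2)\,dt$ subject to

$$\dot x=Ax+Bu,\quad x(0)=x_0,\quad y=Cx,\qquad Eu(t)+Fy(t)=f(t)\ \text{ a.e.}, \tag{11}$$

where the matrices are constant and $f$ is square integrable. Following Owens and Jones (1977), let $H$ be the space of square integrable pairs $(y,u)$. Let $D_1$ express the dynamics, and put $L_2(y,u)=Eu+Fy$ and $b_2=f$.

The operator $L_2$ is not compact unless $E$ and $F$ both vanish, so the original statement gives only weak convergence of the constraint error. If (11) is feasible, part (c) shows that this error tends to zero in mean square. The corollary shows that the controls and outputs also converge in mean square to the optimal pair.

## 4. Illustrative Example

In $H=\mathbb R^3$ take

$$D_1=\{x:x_3=0\},\qquad D_2=\{x:x_1=0,\ x_2-3x_3=1\}. \tag{12}$$

Then $r_\infty=(0,1,0)$ and $r_1^{(1)}=0$, so that

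$$e_1=(0,-1,0),\qquad d_1=\tfrac1{10}(0,-1,3),\qquad Pd_1=\tfrac1{10}(0,-1,0),\qquad\lambda_1^*=10 .$$

With $\lambda_j=1$ throughout, the error is multiplied by $9/10$ at each step. With $\lambda_1=10$, the solution is reached in one step, and equality holds in both (7) and (8).

The operator $I-10PQ_2$ that performs this step maps $(1,0,0)\in N_1$ to $(-9,0,0)$. Convergence theorems for products of contractions therefore do not apply directly to the algorithm. The proof in section 2 needs the norm to decrease only along the sequence of errors actually generated.

## References

Bauschke H.H., Borwein J.M.: 1996, 'On projection algorithms for solving convex feasibility problems', SIAM Review, 38, 367–426.

Bauschke H.H., Combettes P.L., Kruk S.G.: 2006, 'Extrapolation algorithm for affine-convex feasibility problems', Numerical Algorithms, 41, 239–274.

Bauschke H.H., Dao M.N., Moursi W.M.: 2015, 'On Fejér monotone sequences and nonexpansive mappings', arXiv:1507.05585.

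Bauschke H.H., Deutsch F., Hundal H., Park S.H.: 2003, 'Accelerating the convergence of the method of alternating projections', Trans. Amer. Math. Soc., 355, 3433–3461.

Gearhart W.B., Koshy M.: 1989, 'Acceleration schemes for the method of alternating projections', J. Comput. Appl. Math., 26, 235–249.

Halperin I.: 1962, 'The product of projection operators', Acta Sci. Math. (Szeged), 23, 96–99.

Hanke M., Neubauer A., Scherzer O.: 1995, 'A convergence analysis of the Landweber iteration for nonlinear ill-posed problems', Numer. Math., 72, 21–37.

Netyanun A., Solmon D.C.: 2006, 'Iterated products of projections in Hilbert space', Amer. Math. Monthly, 113, 644–648.

von Neumann J.: 1950, 'Functional Operators, Vol. II: The Geometry of Orthogonal Spaces', Princeton University Press.

Owens D.H., Jones R.P.: 1976, 'Iterative solution of constrained differential/algebraic systems', Research Report 52, Department of Control Engineering, University of Sheffield.

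Owens D.H., Jones R.P.: 1977, 'Quadratic optimization with bounded linear constraints', Research Report 66, Department of Control Engineering, University of Sheffield.

Thao N.T.: 2025, 'A residual-iteration framework for alternating projections between affine subspaces', arXiv:2505.03982.
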